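# Learning Ordinal Preferences from Arbitrary Comparisons: a Dichotomy for CP-nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that only observes its user sees comparisons between alternatives that differ on many attributes. We determine the dependency structures for which CP-nets can be learned from such data in polynomial time, by any kind of predictor. Call a path of the dependency graph *live* if no parentless attribute on it separates its two neighbors. For every subgraph-closed class of acyclic graphs and every domain size of at least four, learning is possible if the indegree and the length of live paths are bounded. Otherwise it is at least as hard as learning DNF formulas. For all domain sizes, including two, we prove a dichotomy for the classes that are also closed under disjoint union. Binary chains already fall on the hard side: even when the graph is known, learning them is equivalent to learning intersections of low-weight halfspaces.

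## 1 Introduction

Imagine a shop that watches a customer compare bicycles. She prefers steel frames to aluminium ones. She wants drop handlebars on steel and flat ones on aluminium, and narrow tyres with drop handlebars but wide tyres with flat ones. When two bicycles differ only in their tyres, her choice reveals one of these rules. The bicycles on display, however, usually differ in many respects. Her choice is then explained by a sequence of small improvements that the shop never sees. Can the shop still learn to predict her comparisons?

Such rules form a *conditional preference network*, or CP-net [4]. Chevaleyre, Koriche, Lang, Mengin and Zanuttini [6] studied their learnability one class of graphs at a time. They show that binary tree CP-nets are PAC learnable in three situations:

- the examples are *swaps*, which differ on a single attribute;
- the number of tables is bounded;
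- the learner may ask membership queries (see also [14]).

Dimopoulos, Michael and Athienitou [9] handle bounded indegree when the examples satisfy a transparency condition. Alanazi, Mouhoub and Zilles [1] analyze the information needed to learn from swaps. On the negative side, fitting a CP-net to a sample is often NP-hard [6, 9, 15], and equivalence queries alone do not suffice [14]. These negative results constrain learners that must return a CP-net. They do not tell us whether a tree CP-net can be *predicted* from arbitrary observed comparisons.

We answer this question and locate the boundary between the easy and the hard structures. What matters is whether every failure of dominance can be traced to a bounded number of attributes. With four or more values per attribute, we turn this into an explicit criterion covering every subgraph-closed class of acyclic graphs. For binary attributes the general criterion is less explicit, but it settles chains, trees, polytrees and singly connected graphs. In particular, under a standard hardness assumption, each of the three results on trees above fails when its restriction is dropped.

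Several ingredients come from earlier work. The learner is Valiant's elimination algorithm [18], and the reductions use copies of variables as in [12, 17]. Counting flips and merging branches are used for dominance in binary trees by Bigot et al. [2], and in polytrees by Brafman and Domshlak [5]. Pruning equivalent subtrees is a standard argument for graphs of bounded treedepth [16], which Wrochna [20] uses to classify reconfiguration problems on subgraph-closed classes. Our boundary is different, since some learnable classes have unbounded treedepth.

Section 2 recalls CP-nets, and Section 3 states the results. Section 4 gives the algorithm, and Section 5 the hardness proofs. Section 6 considers users whose preferences are a linear order extending a CP-net. Section 7 lists open problems.

## 2 Conditional Preference Networks

The $n$ attributes are the vertices of a directed acyclic graph $G$, and each has the domain $\{0,\dots,m-1\}$. An *outcome* gives a value to every attribute. A *root* has no parent and a *sink* has no child. The *depth* of $G$ is the number of arcs of a longest directed path. Paths, cycles and connectivity otherwise refer to the underlying undirected graph. Every vertex counts as its own ancestor.

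**Definition 1.** A *CP-net* $N$ over $G$ gives, for each attribute and each assignment to its parents, at most one linear order on the attribute's domain, called a *row*. It is *complete* if no row is missing. An *improving move* changes one attribute to a value that is better in the row selected by its parents. We write $x\succeq_N y$ if a sequence of improving moves leads from $y$ to $x$, and $x\succ_N y$ if moreover $x\ne y$.

Since $G$ is acyclic, $\succeq_N$ is a partial order [4]. We list rows from worst to best, as in $0\prec1$. A construction that uses fewer than $m$ values can be padded: put the unused values at the bottom of each row, where they cannot be reached, and fill the new rows arbitrarily.

A set $A$ of attributes is *ancestral* if it contains the parents of its members. It then carries a subnet $N[A]$ over $G[A]$.

**Definition 2.** Fix $N$ and a pair $(x,y)$. A *solution* for an ancestral set $A$ is an improving sequence of $N[A]$ from $y|_A$ to $x|_A$. An *obstruction* is an inclusion-minimal ancestral set with no solution.

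A solution restricts to a solution for any ancestral subset. Hence $x\succeq_N y$ if and only if there is no obstruction.

## 3 Learning CP-nets: on which graphs?

An example is any pair $(x,y)$ of outcomes. It is labeled positive if $x\succ_N y$, and negative otherwise.

**Definition 3.** A class of CP-nets is *learnable* if there is an algorithm with the following property, for every target in the class and every distribution on pairs. Given random labeled examples, it runs in time polynomial in $n,1/\epsilon,1/\delta$, and with probability at least $1-\delta$ it outputs a circuit with error at most $\epsilon$.

The class is *DNF-hard* if its learnability would give a polynomial-time algorithm that PAC learns $s$-term DNF formulas over $s$ variables, for infinitely many $s$.

We need "infinitely many" only because a graph class may have cycles or obstructions of very few sizes.

No DNF-hard class is learnable under the *local pseudorandom generator assumption* of Daniely and Vardi [8]. It says that for every $c>1$ there is a predicate $P$, of some constant arity $\kappa$, with the following property. Given $\nu^c$ random tuples of distinct indices, no polynomial-time algorithm distinguishes the values $P(\sigma_{i_1},\dots,\sigma_{i_\kappa})$, for a random $\sigma\in\{0,1\}^\nu$, from random bits with advantage above $1/3$, once $\nu$ is large.

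We recall their argument. Encode a tuple by bits $z_{j,i}$, with $z_{j,i}=1$ exactly when $i_j=i$. On such inputs, "$\sigma_{i_j}=b$" is the conjunction of the literals $\neg z_{j,i}$ with $\sigma_i\neq b$. So the output bit and its negation are both given by DNF formulas with at most $2^\kappa$ terms. If $c$ exceeds the exponent of a DNF learner, then success at size $s$ breaks the generator at $\nu=\lfloor s/\kappa\rfloor$. Further evidence that DNF is hard to learn is given in [7, 19].

**Definition 4.** A path of $G$ is *live* if, for every root $r$ of $G$ in its interior, the two neighbors of $r$ on the path are connected in $G-r$. A class of graphs is *tame* if its indegrees and the lengths of its live paths are bounded.

**Example 1.** Forests of bounded depth, with at most one parent per vertex, are tame. So are graphs in which all arcs leave a bounded set of roots. The zigzags $r_1\to c_1\leftarrow r_2\to c_2\leftarrow\cdots$ are tame too, since their live paths have at most three vertices. They cease to be tame if we close them into cycles, or if we give each $r_i$ a parent of its own.

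From now on, $\mathcal G$ is a class of directed acyclic graphs closed under isomorphism and under deleting vertices and arcs. We write $\mathcal C(\mathcal G,m)$ for the CP-nets with $m$ values per attribute and graph in $\mathcal G$. The next two theorems and their corollary hold both when this means all such nets and when it means the complete ones.

**Theorem 1.** *If $\mathcal G$ is tame, then $\mathcal C(\mathcal G,m)$ is learnable for every fixed $m$, using only the positive examples. If $\mathcal G$ is not tame and $m\ge4$, then $\mathcal C(\mathcal G,m)$ is DNF-hard.*

**Theorem 2.** *Let $m\geq2$, and let $\mathcal G$ also be closed under disjoint union. If the obstructions of nets in $\mathcal C(\mathcal G,m)$ have bounded size, then this class is learnable. Otherwise it is DNF-hard.*

A *polytree* is a graph with no undirected cycle.

**Corollary 1.** *For binary attributes:*

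1. *If $\mathcal G$ consists of polytrees, its nets are learnable when indegree and depth are bounded, and DNF-hard otherwise.*
2. *Fix $k\ge1$ and a subgraph-closed class $\mathcal H$ of undirected graphs. The nets over acyclic orientations of $\mathcal H$ with indegree at most $k$ are learnable when $\mathcal H$ excludes some path, and DNF-hard otherwise.*
3. *The nets of depth one and indegree at most two, which are singly connected, are DNF-hard.*

For trees we obtain an exact equivalence. Say that *intersections of low-weight halfspaces are learnable* if intersections of $t$ halfspaces over $\{0,1\}^s$, with integer coefficients of absolute value at most $W$, can be PAC learned in time polynomial in $s,t,W,1/\epsilon,1/\delta$.

**Theorem 3.** *The following are equivalent:*

1. *Complete binary CP-nets over the known chain $X_1\to\dots\to X_n$ are learnable.*
2. *Complete binary CP-nets of indegree at most one are learnable.*
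3. *Intersections of low-weight halfspaces are learnable.*

Klivans and Sherstov [13] show that the third statement yields polynomial-time quantum algorithms approximating the shortest vector problem in dimension $n$ within $\tilde O(n^{1.5})$. Chains are therefore also hard under a worst-case lattice assumption, although $n$ swap queries identify the tables of a known chain.

## 4 Passive learning of tame CP-nets

### 4.1 The size of obstructions

The *trace* of an improving sequence on a set $S$ is the list of successive assignments that it gives to $S$, without consecutive repetitions.

**Lemma 1.** *Let $A$ be an obstruction. Let $C_1,C_2\subseteq A$ be disjoint nonempty sets such that each $A\setminus C_i$ is ancestral, and let $\pi_i$ be a solution for $A\setminus C_i$. Suppose that $S\subseteq A\setminus(C_1\cup C_2)$ and that all parents of members of $C_1$ lie in $C_1\cup S$. Then the trace of $\pi_2$ on $S$ is not a subsequence of that of $\pi_1$.*

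*Proof.* Suppose it is. Group the moves of $C_1$ in $\pi_2$ according to the term of the trace during which they occur. Insert each group into $\pi_1$ during the matching term. The inserted moves remain improving, since they depend only on $C_1\cup S$. The moves of $\pi_1$ do not depend on $C_1$. We obtain a solution for $A$, a contradiction. ∎

The solutions $\pi_i$ always exist, by minimality of $A$.

**Lemma 2.** *If $A$ is an obstruction, then $G[A]$ is connected and none of its roots is a cut vertex. If the attributes are binary and $G$ is a polytree, then $G[A]$ has only one sink.*

*Proof.* Two components of $G[A]$ would contradict Lemma 1 with $S=\varnothing$.

Let $r$ be a root, and suppose that $C_1,C_2$ are two components of $G[A]-r$. No arc leaves either of them. In any solution, $r$ stays constant or climbs along its only row. Subdivide its moves in $\pi_1$ so that it visits every value between $y_r$ and $x_r$ in that row. This contradicts Lemma 1 with $S=\{r\}$.

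In a binary polytree, suppose that $v$ has two children in $A$. Let $C_1,C_2$ be their components in $G[A]-v$. Again no arc leaves either. The two traces on $\{v\}$ alternate and start at $y_v$, so one is a prefix of the other. This contradicts Lemma 1, possibly with the indices exchanged. So $G[A]$ is connected with outdegree at most one, and it has one sink. ∎

**Proposition 1.** *If $G$ has indegree at most $k$ and its live paths have at most $\lambda$ vertices, then the size of every obstruction is bounded by a function of $k$, $\lambda$ and $m$.*

*Proof.* Directed paths are live, so each vertex has at most $(k+1)^\lambda$ ancestors. Put $b=\lambda(k+1)^\lambda$ and $Q=b+2^{m^b}$.

Let $A$ be an obstruction. By Lemma 2, every path of $G[A]$ is live in $G$. A depth-first search tree of the undirected graph $G[A]$ therefore has at most $\lambda$ levels. We show that each vertex $w$ has at most $Q$ subtrees immediately below it, which gives $|A|\le Q^\lambda$.

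Let $S_0$ be the tree path from the top to $w$, and let $S$ be the set of ancestors in $G$ of its vertices. Then $|S|\le b$, so at most $b$ of the subtrees meet $S$. Call the others $C_1,\dots,C_q$.

In a depth-first search tree, all outside neighbors of $C_i$ lie in $S_0$. No arc goes from $C_i$ to $S_0$, because $C_i$ avoids $S$. Hence $A\setminus C_i$ is ancestral and has a solution $\pi_i$. By Lemma 1, the traces of these solutions on $S$ are distinct. Each trace is a chain in the partial order of $N[S]$, and so is determined by its set of terms. Thus $q\le2^{m^b}$. ∎

### 4.2 The learning algorithm

**Proposition 2.** *For fixed $h$ and $m$, any class of CP-nets whose obstructions have at most $h$ attributes is learnable using only the positive examples.*

*Proof.* The *patterns* of $(x,y)$ are the triples $(U,x|_U,y|_U)$ with $|U|\le h$. There are at most $R=(nm^2+1)^h$ possible patterns. The learner stores those of its positive examples. It predicts that $(x,y)$ is positive exactly when $x\ne y$ and all its patterns are stored.

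A negative pair with $x\neq y$ has an obstruction $A$, and its pattern on $A$ occurs in no positive example. So the hypothesis rejects all negative pairs and is consistent with the sample. There are at most $2^R$ hypotheses. By a union bound, $(R\ln2+\ln(1/\delta))/\epsilon$ examples suffice. ∎

Propositions 1 and 2 prove the positive parts of Theorems 1 and 2.

## 5 Hardness of passive learning

### 5.1 Chains and trees

Consider a complete binary net of indegree at most one. After deleting irrelevant arcs, every nonroot has two opposite rows. Let $e_v(x)$ be $1$ if $v$ has its less preferred value in $x$, and $0$ otherwise. Let $H_v(x)$ be the sum of $e_u(x)$ over the ancestors $u$ of $v$. The next lemma is a closed form of the flip-counting test of [2].

**Lemma 3.** *We have $x\succeq_N y$ if and only if $H_v(x)\le H_v(y)$ for every $v$.*

*Proof.* An improving move at $u$ changes $e_u$ from $1$ to $0$ and toggles $e_w$ at each child $w$. The ancestors of any vertex include at most one child of $u$, and if so they include $u$. Hence no $H_v$ increases.

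Conversely, let $f_v=H_v(y)-H_v(x)\ge0$ for all $v$. We use induction on $\sum_v f_v$. If the sum is zero, then $e(x)=e(y)$, which gives $x=y$ from the roots downward.

Otherwise the set $D=\{v:f_v\ge1,\ e_v(y)=1\}$ is nonempty, since it contains any topmost vertex with $f_v\geq1$. Choose $v\in D$ with no child in $D$. A child $w$ with $e_w(y)=1$ would have $f_w\ge f_v$ and belong to $D$. So all children have $e_w(y)=0$. Flipping $v$ in $y$ is then an improving move that lowers $H_v$ by one and changes no other $H_u$. ∎

*Proof of Theorem 3.* Clearly (2) implies (1). For (3)⇒(2), use the features $x_v$, $y_v$, $x_u\oplus x_v$ and $y_u\oplus y_v$. Each $e_v$ is a feature or its complement. By Lemma 3, $\succeq_N$ is an intersection of $n$ low-weight halfspaces in these features. The case $x=y$ is tested separately.

For (1)⇒(3), let $X_i$ prefer the value $x_{i-1}\oplus\sigma_i$, where coordinate $0$ of every outcome is taken to be $0$. Given a nonzero $d\in\{0,1\}^n$, define $y$ by $y_i\oplus y_{i-1}=d_i$. Then
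$$e_i(y)-e_i(\mathbf 0)=(-1)^{\sigma_i}d_i .$$
So $\mathbf0\succ_N y$ exactly when all partial sums of this signed sequence are nonnegative.

Consider a halfspace $w\cdot\tilde z\ge0$, where $\tilde z=(1,z)$ and $|w_i|\le W$. Let $u$ repeat each coordinate of $\tilde z$ exactly $2W$ times, so that it has length $M=2W(s+1)$. Let $\eta\in\{\pm1\}^M$ have $W+w_i$ plus signs among the copies of coordinate $i$. Then $\eta\cdot u=2w\cdot\tilde z$. Use six segments of length $M$:

| segment | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $d$ | $\mathbf 1$ | $u$ | $\mathbf 1$ | $\mathbf 1$ | $u$ | $\mathbf 1$ |
| signs | $+$ | $\eta$ | $-$ | $+$ | $-\eta$ | $-$ |

The partial sums are nonnegative in segments 1, 2, 5 and 6. Their minimum over segments 3 and 4 is $2w\cdot\tilde z$, and the total is zero. Concatenate one such block for each halfspace. The example $(\mathbf0,y)$ depends only on $z$, $t$ and $W$, and it is positive exactly when $z$ lies in the intersection. ∎

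A clause is a low-weight halfspace, so chains are DNF-hard.

### 5.2 From obstructions to formulas

Index $2s^2$ *literal attributes* by the pairs $(j,\ell)$, where $1\le j\le s$ and $\ell$ is a literal over $z_1,\dots,z_s$. A *format* consists of two numbers $n_0\ge0$, $n_1\ge1$ and two values $\alpha,\beta$. It maps $z$ to the example $(x(z),\mathbf0)$. In $x(z)$, attribute $(j,\ell)$ has value $\alpha$ if $\ell$ is true under $z$, and $\beta$ otherwise. There are $n_0$ further attributes with value $0$, and $n_1$ with value $1$. A net *computes* a Boolean function in this format if the function gives the label of $(x(z),\mathbf 0)$.

**Lemma 4.** *Suppose that, for infinitely many $s$, every CNF formula with $s$ clauses over $s$ variables, or its negation, is computed in some format by a net of $\mathcal C(\mathcal G,m)$ with $s^{O(1)}$ attributes. Then this class is DNF-hard.*

*Proof.* There are polynomially many formats of that size. For each one, translate the examples and run the learner up to its time bound, once with the given labels and once with their negations. Select the best resulting predictor on a fresh sample. This learns CNF, and hence DNF. ∎

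Call a graph *critical* if its whole vertex set is an obstruction for some pair and some net over it in $\mathcal C(\mathcal G,m)$.

**Proposition 3.** *Suppose that, for infinitely many $s$, $\mathcal G$ contains a disjoint union of $2s^2+1$ isolated vertices and $s$ critical graphs, each with $s^{O(1)}$ vertices and at least $2s$ sinks. Then $\mathcal C(\mathcal G,m)$ is DNF-hard.*

*Proof.* In each critical net, rename the values so that $y=\mathbf0$ and $x$ takes values in $\{0,1\}$. Deleting a nonempty set of sinks leaves a proper ancestral subset, which has a solution. So if we reset those sinks to $0$ in $x$, the whole net has a solution. In particular, every sink originally has value $1$ in $x$.

Given a CNF formula, take $\alpha=0$ and $\beta=1$. For each literal $\ell$ of clause $j$, let $(j,\ell)$ be a distinct sink of the $j$-th graph. Use isolated vertices with the row $0\prec1$ for the other literal attributes, and for one attribute of constant value $1$. Delete the unused isolated vertices. The $j$-th component has a solution exactly when clause $j$ is true. Apply Lemma 4. ∎

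### 5.3 Necklaces

We now build large obstructions along live paths.

**Definition 5.** A *necklace* is a directed acyclic graph made of *beads* $B_1,\dots,B_t$, each of which is a single edge or a cycle. Consecutive beads share exactly one vertex, called a *joint*, and other pairs of beads are disjoint. A joint with no parent in either of its beads has one extra parent, which is adjacent to nothing else.

**Lemma 5.** *If the cycles of $G$ have length at most $\gamma$, where $\gamma\ge2$, and $G$ has a live path with at least $t\gamma^2$ edges, then some subgraph of $G$ is a necklace with $t$ beads.*

*Proof.* A 2-connected graph containing a path of length $L$ has a cycle of length at least $\sqrt L$ [10]. So each block of $G$ contains at most $\gamma^2$ edges of the path, which therefore visits at least $t$ successive blocks $K_1,\dots,K_t$. The vertex $v_i$ common to $K_i$ and $K_{i+1}$ separates its two neighbors on the path. As the path is live, $v_i$ is not a root.

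In $K_i$, choose an edge incident to each of $v_{i-1}$ and $v_i$ (when defined), taking an incoming arc whenever $K_i$ has one. If $K_i$ is an edge, let $B_i=K_i$. Otherwise let $B_i$ be a cycle through the chosen edges, which exists because any two edges of a 2-connected graph lie on a common cycle.

If $v_i$ has no parent in its beads, then it has a parent in a third block. Since the blocks form a tree, these extra parents are distinct and lie outside all the $K_j$. ∎

**Proposition 4.** *Every necklace carries a complete CP-net, with at most four values per attribute, whose whole attribute set is an obstruction for $(\mathbf1,\mathbf0)$. If there is only one bead, the net is binary.*

The idea is to ask each vertex of a bead to move before the next one, all the way around, which is impossible. A joint can escape this requirement in one of its two beads. But there are $t$ beads and only $t-1$ joints.

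*Proof.* **The net.** Give each bead a cyclic order by traveling around it. In a one-edge bead, each end is both the predecessor and the successor of the other. Within a bead, call a vertex:

- a *source* if neither its predecessor nor its successor is its parent;
- a *collider* if both are;
- *forward* if only its predecessor is;
- *backward* if only its successor is.

Reversing the order exchanges forward and backward. Choose the orders one after another so that no joint is forward in one bead and backward in the other.

Every vertex has the values $0$ and $1$. A joint that is a source in exactly one bead has a third value $*$, and we put $*_B=*$ for both its beads. A joint that is a source in both its beads $B,B'$ has two further values $*_B\ne *_{B'}$.

A vertex is *done* for $B$ when its value is $1$ or $*_B$. It is *waiting* for $B$ when its value is $0$ or $*_B$. It is *ready* in $B$ when its predecessor, if a parent, is done for $B$, and its successor, if a parent, is waiting for $B$. The tables are as follows.

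- **Type 0.** A non-joint vertex of $B$ has $0\prec1$ when it is ready in $B$, and $1\prec0$ otherwise.
- **Type 1.** A joint that is a source in neither bead has $0\prec1$ when it is ready in at least one of them, and $1\prec0$ otherwise.
- **Type 2.** A joint that is a source in $B'$ but not in $B$ has $0\prec *\prec1$ when it is ready in $B$. Otherwise it has $0\prec1\prec *$ if it is backward in $B$, and $*\prec0\prec1$ if it is not.
- **Type 3.** A joint that is a source in both $B$ and $B'$ has an extra parent $g$, whose row is $0\prec1$. The joint has the rows
$$g=0:\ \ *_{B'}\prec0\prec *_B\prec1,\qquad\quad g=1:\ \ 0\prec *_{B'}\prec1\prec *_B .$$

**There is no solution.** Suppose there is one. Call $v$ *honest* in $B$ if it makes a move, at a time $\tau_B(v)$, such that:

1. $v$ is ready in $B$ at that time;
2. if $v$ is a source or forward, it is never done for $B$ before that move;
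3. if $v$ is a source or backward, it is never waiting for $B$ after that move.

Suppose that $v$ and its successor $w$ are both honest. If $v$ is a parent of $w$, then $v$ is done at time $\tau_B(w)$, so (2) gives $\tau_B(v)<\tau_B(w)$. If $w$ is a parent of $v$, then $w$ is waiting at time $\tau_B(v)$, and (3) gives the same inequality. These inequalities cannot hold all around a bead. So every bead contains a vertex that is not honest in it.

Note that a first move always satisfies (2), and a last move always satisfies (3). We examine the four types.

*Type 0.* A source is a root and moves once. Any other vertex is ready at both its first and its last move. In each case it is honest.

*Type 1.* At both its first and its last move, the joint is ready in some bead. If it is backward in neither bead, use the first move. Otherwise it is forward in neither, and we use the last. It is honest in at least one bead.

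*Type 2.* If the joint never takes the value $*$, it moves once and is honest in $B'$. Suppose that it does take this value. If it is not backward in $B$, it can never leave $1$, so its first move is $0\to *$. If it is backward, it can never return to $0$, so its last move is $*\to1$. In either case that move requires readiness, and the joint is honest in $B$.

*Type 3.* The root $g$ moves once. Before that move, $*_{B'}$ cannot be reached. After it, $*_B$ cannot be left. So the joint's sequence of values is $(0,1)$, $(0,*_B,1)$ or $(0,*_{B'},1)$. Its first move makes it honest in a bead whose special value it omits.

Thus each of the $t$ beads needs a dishonest joint, while each of the $t-1$ joints is dishonest in at most one bead. This is a contradiction.

**Minimality.** A proper ancestral subset omits some sink $c$ of the necklace, so it suffices to solve the net without $c$. We build a list of moves, treating the beads outward from one that contains $c$. We give $c$ a fictitious move $0\to1$, which is exempt from all requirements and is deleted at the end.

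The invariant is as follows. The list takes every vertex of the treated beads from $0$ to $1$. A joint between a treated bead $B$ and an untreated one has a single move $0\to1$, made when it is ready in $B$. All other moves are improving.

Start with a bead whose cyclic order is $c,u_1,\dots,u_r$, and move its vertices from $0$ to $1$ in that order. Each $u_i$ is ready when it moves, because $c$ is not a parent of anything.

Now let $v$ join a treated bead $B$ to an untreated bead $B'$ with cyclic order $v,u_1,\dots,u_r$. Let $U$ be the moves $0\to1$ of $u_1,\dots,u_r$, in that order.

- Suppose that $v$ is not a source in $B'$. Insert $U$ just after the move of $v$ if $v$ is forward in $B'$, and just before it otherwise. Each $u_i$ is ready when it moves. Unless $v=c$, the move of $v$ is improving: for type 1 because $v$ is ready in $B$, and for type 2 because every row has $0\prec1$.
- Suppose that $v$ is a source in $B'$. Replace its move by $0\to *_{B'}$, then $U$, then $*_{B'}\to1$. During $U$ it is both done and waiting for $B'$, so each $u_i$ is ready when it moves. For type 2, both moves of $v$ are improving because it stays ready in $B$. For type 3, one of the two rows has $0\prec *_{B'}\prec1$. Select that row by moving $g$ just before or just after the inserted moves.

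The other moves of the list see the same values as before, so the invariant is preserved. When all beads are treated, we have the required solution. ∎

### 5.4 One long cycle

A class may contain long cycles without containing two disjoint ones. We then have to fit a whole formula on a single cycle.

**Proposition 5.** *If $\mathcal G$ has bounded depth and contains arbitrarily long cycles, then $\mathcal C(\mathcal G,m)$ is DNF-hard for $m\ge4$.*

*Proof.* Take a cycle as the whole graph. Its roots and sinks alternate as $r_1,c_1,\dots,r_q,c_q$, with indices modulo $q$. The directed path from $r_i$ to $c_i$ is the *early arm* of $r_i$, and the one from $r_i$ to $c_{i-1}$ is its *late arm*. Let $s$ be the largest integer with $s(2s+1)\le q$. Since the depth is bounded, the cycle has $O(s^2)$ vertices, and arbitrarily large $s$ occur.

**Counters.** We specify a row by declaring some of the steps $p-1\to p$ *open*, and refer to this step as step $p$. Open steps join the domain into intervals. Within an interval larger values are preferred, and lower intervals are preferred to higher ones. This defines a linear order in which an upward move is improving exactly when all the steps it crosses are open.

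Every non-sink has values $0,1,2$ and must go from $0$ to $2$. At a root both steps are open, so its value never decreases. Inside an early arm, step $p$ is open when the parent's value is at least $p$. Inside a late arm, it is open when the parent's value is less than $p$.

We claim that, throughout any solution, a non-sink on an early arm never exceeds its root, and a non-sink on a late arm is never below its root. We use induction along the arm. An early vertex with value at least $p$ has already crossed step $p$. Its parent, and hence its root, was then at least $p$, and the root still is. A late vertex with value below $p\le2$ must cross step $p$ later. Its parent, and hence its root, will then be below $p$, so the root is below $p$ now.

**Sinks.** For $p,p'\in\{1,2\}$, the *test* $[p,p']$ holds at $c_i$ when its early parent is at least $p$ and its late parent is less than $p'$. Let the *event* $(i,p)$ be the first time at which $r_i\ge p$. By the claim, if $[p,p']$ ever holds at $c_i$, then $(i,p)$ strictly precedes $(i+1,p')$.

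Fix a CNF formula with $s$ clauses. Divide the sinks into $s$ consecutive groups, each of size at least $2s+1$. The last sink of a group is *closing*, and the others are *ordinary*. Choose the literal attributes $(j,\ell)$ among the ordinary sinks of group $j$. Every sink has values $0,1,2,3$, and its steps open as follows.

| sink | step 1 | step 2 | step 3 |
|---|---|---|---|
| $(j,\ell)$ with $\ell$ in clause $j$ | $[1,1]$ | $[2,2]$ | $[2,1]$ |
| any other ordinary sink | $[1,1]$ | $[2,2]$ | always |
| closing sink | $[1,2]$ | always | always |

All sinks start at $0$. The goal of $(j,\ell)$ is $3$ if $\ell$ is true under $z$. Every other goal is $2$. After renaming values, this is a format. We show that there is a solution exactly when the formula is false.

Form a digraph $\Gamma$ on the events, and call $p$ the *level* of $(i,p)$. Include the arc $(i,p)\to(i+1,p')$ whenever $c_i$ must cross a step guarded by $[p,p']$. Ordinary sinks give arcs along both levels. A true literal of clause $j$ also gives an arc from level 2 to level 1 in group $j$. A closing sink gives only an arc from level 1 to level 2.

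If every clause is true, we can cross each group from level 2 back to level 2. So $\Gamma$ has a directed cycle, and there is no solution.

Suppose that clause $j$ is false, and add the arcs $(i,1)\to(i,2)$ to $\Gamma$. A directed cycle would have to cross all groups. It would enter group $j$ at level 2 and could not reach level 1, from which the closing arc leaves. So the digraph is acyclic, and we can execute the events in a topological order.

To execute $(i,p)$, raise the following vertices from $p-1$ to $p$:

1. the interior of the late arm of $r_i$, starting from the far end;
2. the root $r_i$;
3. the interior of its early arm, starting from the near end.

All these moves are improving. Just afterwards, every test $[p,p']$ needed by $c_i$ holds. So $c_i$ can take step 1 after $(i,1)$, and its remaining steps after $(i,2)$. This is a solution, and Lemma 4 applies. ∎

### 5.5 Proofs of the dichotomies

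Two cases are common to Theorems 1 and 2.

If the indegree is unbounded, then for each $n$ the class contains a vertex with $n-1$ roots as parents. The $2^{n-1}$ swaps between $0$ and $1$ at that vertex, one for each binary assignment to the parents, are shattered. So exponentially many examples are needed [3], and the class is not learnable at all.¹

If the depth is unbounded, then $\mathcal G$ contains all chains, and Section 5.1 applies.

In the remaining cases, each vertex has at most $a$ ancestors for some constant $a$. A graph of $\mathcal G$ with $\nu$ vertices then has at least $\nu/a$ sinks.

*Proof of Theorem 1.* Let $\mathcal G$ not be tame. If it has arbitrarily long cycles, use Proposition 5. Otherwise Lemma 5 gives arbitrarily long necklaces with beads of bounded size. Given $s$, cut from a long necklace $s$ disjoint necklaces of $2as$ beads each, and keep $2s^2+1$ other vertices as isolated vertices. Each piece has $O(s)$ vertices and at least $2s$ sinks. It is critical by Proposition 4, so Proposition 3 applies. ∎

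*Proof of Theorem 2.* If the obstructions are unbounded, they induce critical graphs of arbitrarily large size $\nu$. Put $s=\lfloor\nu/(2a)\rfloor$. Closure under disjoint union supplies the copies and the isolated vertices required by Proposition 3. ∎

*Proof of Corollary 1.* For (1), Lemma 2 shows that every obstruction consists of the ancestors of one vertex. Proposition 2 thus applies when indegree and depth are bounded, and the other cases were treated above. For (2), the class is tame if $\mathcal H$ excludes a path, and contains all chains otherwise. For (3), a cycle of $2s$ roots alternating with $2s$ sinks is a one-bead necklace. Apply Propositions 4 and 3. ∎

¹ For possibly incomplete nets, it does not help to allow time polynomial in the number of rows. Take one root per literal, with row $0\prec1$, start $0$, and the literal's truth value as its goal. Give their common child the row $0\prec1$ at the indicator vector of each term of a DNF formula, and no other rows. The child can go from $0$ to $1$ in a solution exactly when the formula is true.

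## 6 Learning from a complete preference relation

Chevaleyre et al. [6] also consider a user who labels pairs by a linear order extending $\succ_N$, called a *completion* of $N$. A modest goal is then to predict correctly the pairs that $N$ itself orders. Say that a learner *predicts the entailed comparisons* if it satisfies Definition 3 for every completion, when errors are counted only on such pairs.

This is hard even for *separable* nets, which have no arcs and so occur in every class $\mathcal G$ with arbitrarily large graphs. The argument is close to the reduction from DNF learning to reliable learning of conjunctions in [11].

**Proposition 6.** *Under the local pseudorandom generator assumption, no polynomial-time learner predicts the entailed comparisons of complete binary separable CP-nets.*

*Proof.* Let $f$ be a function of $s$ variables such that, on the support of the distribution, both $f$ and $\neg f$ are given by DNF formulas with at most $s$ terms. By Section 3, it suffices to learn $f$.

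Use one attribute $E$, and two attributes $X_\ell,Y_\ell$ for each literal $\ell$. In both $x(z)$ and $y(z)$, let $Y_\ell$ be the truth value of $\ell$. All other attributes are $0$ in $y(z)$. In $x(z)$, let $E=1$, and let $X_\ell=1$ exactly when $\ell$ is false. Label the pair by $f(z)$.

For a term $T$ of the formula for $f$, let $N_T$ prefer $0$ on the $X_\ell$ with $\ell\in T$, and $1$ on all other attributes. It entails $x(z)\succ y(z)$ when $T$ is true, and leaves the pair incomparable otherwise. For a term of the formula for $\neg f$, define $N_T$ in the same way and then reverse all preferences.

Each $N_T$ has a completion that produces our labels on the support. Order the outcomes first by a linear extension of $N_T$ on the attributes $Y_\ell$. Each resulting group contains at most one of our pairs. The net does not contradict that pair's label, so we can order the group by a linear extension that respects it.

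The same labeled distribution is therefore a valid input for all of these at most $2s$ nets. Run the learner with parameters $\epsilon/(2s)$ and $\delta/(2s)$. With probability at least $1-\delta$, for every term $T$, the inputs that satisfy $T$ and are misclassified have mass at most $\epsilon/(2s)$. Every input in the support satisfies some term, so the total error is at most $\epsilon$. ∎

## 7 Conclusion and open problems

Assuming that DNF is hard to learn, we have determined all subgraph-closed classes of acyclic graphs over which CP-nets with at least four values can be learned from arbitrary comparisons. They are the tame classes, and a single elimination algorithm learns each of them. Outside these classes a learner needs further help, such as queries or restrictions on the examples.

For two or three values, Theorem 2 assumes closure under disjoint union and is stated in terms of obstructions. A purely graphical criterion remains open. In the binary case it must differ from tameness, because zigzags with a private parent for each $r_i$ are learnable by Corollary 1. The exponent supplied by Proposition 1 is very large, and we have not tried to optimize it. Finally, it would be natural to extend the classification to consistent cyclic CP-nets, and to ask which hard classes become learnable under restricted distributions.
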